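\documentclass[11pt,a4paper]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers,square,sort&compress]{natbib}
\usepackage{hyperref}
\usepackage[capitalize,nameinlink]{cleveref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Rtop}{R_{\mathrm{top}}}
\newcommand{\rid}{r_{\mathrm{id}}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cV}{\mathcal V}
\title{Finite-step gradient descent with Gaussian noise:\\ the spectral equation of state is a lower bound\\ up to three fifths of the stability threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a quadratic loss, finite steps heat each mode of stochastic gradient descent (SGD) by the factor $1/(1-R)$, where $R$ is the fraction of the stability threshold reached by the mode. This factor underlies a recent spectral equation of state for scale-invariant learning. We ask what remains of it for an arbitrary loss. We consider SGD without gradient memory, first at frozen radius and with additive Gaussian noise of fixed covariance. We prove that the mode average of $1/(1-R)$, computed from the mean Hessian, is a lower bound on the stationary noise-normalized gradient power whenever all $R\le3/5$. The loss need not be convex or smooth. Equality holds only for a quadratic loss whose Hessian commutes with the noise covariance. For one scale-invariant group with bounded sharpness and isotropic Gaussian noise, the bound carries over to the fourth moment of the self-adjusting norm. Its error vanishes with the decay per step, uniformly in the loss and the dimension. At frozen radius, the range cannot be extended to $R\le2/3$: smooth losses built from lattice quantizers are colder than the harmonic law. At the stability threshold, where that law diverges, the least possible heating factor lies between 5 and 6. Gaussianity is necessary: in one dimension, every other centred noise law of finite variance violates the bound for some nearly quadratic loss.
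\end{abstract}

\noindent\textbf{Keywords:} Stationary states; Fluctuation phenomena; Entropy inequalities; Machine learning.

\section{Introduction}\label{sec:intro}

The thermodynamic picture of scale-invariant learning now includes a real-gas correction. \citet{sadrtdinov} showed that, in continuous time and with isotropic noise, the stationary weight norm $r$ obeys an ideal-gas law. \citet{itin} included the finite step and obtained the spectral equation of state
\begin{equation}\label{eq:eos}
\frac{r^4}{\rid^4}=\Big\langle\frac1{1-R}\Big\rangle .
\end{equation}
Here $\rid$ is the ideal-gas radius, the brackets average over modes, and the edge ratio $R_k$ is the curvature of mode $k$ in units of the stability threshold. The ideal-gas law holds for any loss, but \eqref{eq:eos} requires a harmonic one. In the networks of \citep{itin}, the sharpest modes follow the harmonic prediction up to $R\approx0.5$ and are colder beyond. The mechanism is left open there. Can anharmonicity cool the system at every edge ratio, or is there a range in which it can only heat?

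Existing results do not settle this question. The discrete stationary covariance is known for quadratic losses \citep{liu}. Exact stationary identities hold for general losses \citep{yaida,itin}, but they contain correlations or remainders that the curvature spectrum does not determine. Nonlinear effects near the threshold have been described by a cubic expansion \citep{damian} and by moment closures \citep{liao,schmid}. We seek an inequality that needs neither an expansion nor a closure.

Our central result is that the right-hand side of \eqref{eq:eos} is a lower bound (\cref{thm:main}). We keep the frozen radius of the harmonic model, take the noise Gaussian with fixed covariance, and allow any locally Lipschitz loss. If the edge ratios of the mean Hessian are at most $3/5$, the normalized gradient power is at least its harmonic value. The inequality contains the whole spectrum, so it is exact to all orders of the virial series when the loss is harmonic. The second result restores the sphere, the weight decay and the fluctuating norm (\cref{thm:sphere}). For isotropic noise, bounded sharpness and small decay, it turns \eqref{eq:eos} into a lower bound on $\E r^4$.

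The proof is an entropy balance. The usual balance between consecutive states expresses the nonnegativity of entropy production \citep{katsoulakis}. The December revision of \citep{itin} computes this rate for isotropic Gaussian forcing. That balance weights all modes equally. We instead compare the next state with a copy of the present one, whose noise is correlated with two successive kicks. The correlation is tuned separately for each mode. Rotations of Gaussian variables are a familiar tool for entropy inequalities \citep{rioul}; the coupling used here is, to our knowledge, new.

The third result shows how little room is left. At frozen radius, the constant $3/5$ cannot be replaced by $2/3$ (\cref{thm:lattice}). The example stores the state near a lattice, so that the force can recognize the last kick. We take this idea from the quantization strategies for Witsenhausen's control problem \citep{witsenhausen,mitter,grover}. The new points are to realize it as the gradient of one smooth loss, and to make it stationary. Weak anharmonicity cannot reveal the effect: in one dimension it begins to cool only at $R=3/4$ (\cref{prop:weak}).

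\Cref{sec:setting} fixes the dynamics and the notation. \Cref{sec:bound} proves the lower bound, and \cref{sec:radius} applies it to the self-adjusting norm. \Cref{sec:limits} gives the examples. \Cref{sec:discussion} lists the limitations and open questions.

\section{Stochastic dynamics and mean curvature}\label{sec:setting}

\paragraph{Frozen radius.} In flat tangent coordinates $x\in\R^D$, with angular step $\eta_0>0$, SGD reads
\begin{equation}\label{eq:frozen}
x_{t+1}=x_t-\eta_0\,\big(g(x_t)+\zeta_{t+1}\big),\qquad g=\nabla L .
\end{equation}
The kicks $\zeta_t$ are independent of each other and of $x_0$. Unless stated otherwise, they have the law $\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite. The loss $L$ is locally Lipschitz, so $g$ exists almost everywhere. For quadratic $L$ this is the SGD surrogate of \citep{itin}. Several groups with different frozen radii reduce to \eqref{eq:frozen} by a linear change of variables.

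\paragraph{Observables.} The \emph{heating factor} and the \emph{mean Hessian} are
\begin{equation}\label{eq:obs}
\Phi=1+\frac1D\,\E\big[g^\top\Sigma^{-1}g\big],\qquad \bar H=-\frac1{\eta_0}\,\E\big[g(x_t)\,\zeta_t^\top\big]\,\Sigma^{-1}.
\end{equation}
We always assume $\E\|g\|^2<\infty$. The number $\Phi$ is the power of the stochastic gradient in units of the noise. Gaussian integration by parts shows that $\bar H$ is symmetric, and that $\bar H=\E\nabla^2L(x_t)$ when $L$ is $C^2$ with integrable Hessian. For a piecewise-smooth loss, $\bar H$ includes the curvature of the kinks. The \emph{edge ratios} $R_1,\dots,R_D$ are the eigenvalues of $\eta_0\bar H/2$. Note that the Hessian is averaged before it is diagonalized. We write $\Rtop=\max_kR_k$ and $\langle f(R)\rangle=D^{-1}\sum_kf(R_k)$.

\paragraph{Harmonic reference.} Let $L$ be quadratic, with a Hessian that commutes with $\Sigma$. A stationary state then requires $0<R_k<1$, and it has $\Phi=\langle(1-R)^{-1}\rangle$ \citep{liu,itin}. We extend the harmonic factor to the convex function
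\begin{equation}\label{eq:phi}
\phi(R)=\begin{cases}1,&R\le0,\\ 1/(1-R),&0\le R\le3/5,\\ (25R-5)/4,&R\ge3/5.\end{cases}
\end{equation}
The last branch is the tangent at $R=3/5$.

\section{The harmonic law as a lower bound}\label{sec:bound}

\subsection{Statement}

\begin{theorem}[Spectral lower bound]\label{thm:main}
Consider \eqref{eq:frozen} with Gaussian noise and any locally Lipschitz loss.

(i) Let $x_0$ have any law, and average both quantities in \eqref{eq:obs} over $t=1,\dots,N$. Then
\begin{equation}\label{eq:window}
\Phi\ \ge\ \langle\phi(R)\rangle-\frac{7+\log\big((N+1)^2\,\Phi\big)}{4N}.
\end{equation}

(ii) Every stationary state has $\Phi\ge\langle\phi(R)\rangle$. In particular, if $\Rtop\le3/5$, then
\begin{equation}\label{eq:main}
\Phi\ \ge\ \Big\langle\frac1{1-R}\Big\rangle .
\end{equation}
In this range, equality holds if and only if $L$ is quadratic and its Hessian commutes with $\Sigma$.
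\end{theorem}

No constant depends on the loss or on the dimension. By convexity, (ii) also gives $\Phi\ge\phi(\langle R\rangle)$. The excluded-volume form $1/(1-\langle R\rangle)$ is thus a lower bound whenever the \emph{mean} edge ratio is at most $3/5$, however sharp the top modes are.

\subsection{A one-step entropy inequality}

We first treat the normalized dynamics
\begin{equation}\label{eq:normal}
x_t=y_t+\xi_t,\qquad y_{t+1}=x_t-g_t(x_t).
\end{equation}
The $\xi_t$ are independent standard normal vectors, and $y_1$ is deterministic. The $g_t$ are arbitrary Borel maps with $\E\|g_t(x_t)\|^2<\infty$. We drop the time index and mark the next time by a prime.

The function $\phi$ is the pointwise maximum of the constant $1$ and the tangents
\[
\ell(R)=1+4b^2R-(2b-1)^2,\qquad \tfrac12\le b\le\tfrac54 .
\]
Attach one of these affine functions $\ell$ to each coordinate. For a tangent put $\iota=0$. For the constant put $\iota=1$ and $b=\frac12$. Define
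\begin{equation}\label{eq:const}
\tau=2b-1,\quad h=\frac\tau b,\quad a=1-h,\quad \mu=b\tau,\quad p=a\sqrt{\frac{\mu}{2-\mu}},\quad \nu=\frac{p^2}{1-p^2}.
\end{equation}
We have $0\le\mu\le15/8$, $\,2ab=1-\tau=a(1+\tau)$, and
\[
b\,(2-\mu)(1-p^2)=1+2b(1-b)\tau\ge\tfrac1{16},\qquad \nu=\frac{(1-b)^2\tau}{1+2b(1-b)\tau}.
\]
Hence $p^2<1$. For $b\le1$ we have $\nu\le\frac14$. For $b\ge1$ the ratio $\nu/b$ increases to $6/5$. In both cases
\begin{equation}\label{eq:nu}
\nu\le\tfrac65\,b\le\tfrac32 .
\end{equation}

From now on the coordinate index is suppressed. Constants act on vectors coordinatewise, and $\sum$ runs over the coordinates. Conditional expectations are always taken given whole vectors. Put
\[
u=b\,\E[\xi\,|\,x],\qquad \delta=g-u,\qquad \varrho=g-\E[g\,|\,y]-h\xi ,
\]
and let $U=\E u^2$, $X=\E u\delta$ and $\Delta=\E\delta^2$. Both $\delta$ and $\varrho$ vanish in the stationary harmonic state of curvature $h$. With $\cS$ the differential entropy, define
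\begin{equation}\label{eq:storage}
W=\Big(3-\iota-\frac1{2b}\Big)\Delta-\nu\,\E\varrho^2-(1+2b)\,U,\qquad \cF=2\,\cS(x)+\sum W .
\end{equation}

\begin{lemma}[One step]\label{lem:step}
For the dynamics \eqref{eq:normal},
\begin{equation}\label{eq:step}
4\sum\Big[1+\E g^2-\ell\big(\tfrac12\E g\xi\big)\Big]\ \ge\ \cF-\cF'+\tfrac14\,\E\|\varrho'\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\cS_0$ be the entropy of a standard normal vector in $\R^D$. We use the chain rule, the fact that conditioning reduces entropy, and the Gaussian bound $\cS(V)\le\cS_0+\frac12\sum\log\E V^2$ \citep{cover}. All entropies below are finite, by the finite second moments and the Gaussian components.

\emph{Step 1: a copy of the present state.} Let $\tilde\xi,\omega,\omega'$ be independent standard normal vectors, independent of $y$. Realize the two successive kicks as
\[
\xi=(1-\mu)\tilde\xi+\sqrt{\mu(2-\mu)}\,\omega,\qquad \xi'=Z-a(\xi-\tilde\xi),\qquad Z=p\,\omega+\sqrt{1-p^2}\,\omega' .
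\]
We have $\E Z\xi=a\mu$, $\E\xi(\xi-\tilde\xi)=\mu$ and $\E(\xi-\tilde\xi)^2=2\mu$. Therefore $\xi$ and $\xi'$ are independent and standard, as required, and
\begin{equation}\label{eq:cov}
\E\tilde\xi\xi=1-\mu,\qquad \E\tilde\xi\xi'=a\mu .
\end{equation}
The copy $\tilde x=y+\tilde\xi$ has the same law as $x$. The chain rule gives
\begin{equation}\label{eq:balance}
\cS(\tilde x\,|\,x')-\cS(x'\,|\,\tilde x)=\cS(x)-\cS(x').
\end{equation}

\emph{Step 2: the two conditional entropies.} Write $x'=y-\E[g\,|\,y]+a\tilde\xi+Y$, with $Y=Z-\varrho$. Here $\varrho$ is a function of $(y,\tilde\xi,\omega)$. Hence
\begin{align*}
\cS(x'\,|\,\tilde x)\ge\cS(Y\,|\,y,\tilde\xi)&=\cS(\omega)+\cS(Y\,|\,\omega,y,\tilde\xi)-\cS(\omega\,|\,Y,y,\tilde\xi)\\
&\ge2\cS_0+\tfrac12\sum\log(1-p^2)-\cS(\omega-pY).
\end{align*}
Since $\omega-pY=(1-p^2)\omega-p\sqrt{1-p^2}\,\omega'+p\varrho$,
\[
\E(\omega-pY)^2=(1-p^2)\big[1+2p\,\E\omega\varrho+\nu\,\E\varrho^2\big].
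\]
Moreover $\varrho$ is a function of $(y,\xi)$, so $p\,\E\omega\varrho=a\mu\,\E\xi\varrho=a\mu(\E g\xi-h)$. The Gaussian bound and $\log(1+s)\le s$ give
\[
\cS(x'\,|\,\tilde x)\ge\cS_0-\tfrac12\sum\big[2a\mu(\E g\xi-h)+\nu\,\E\varrho^2\big].
\]
For the other entropy, put $v=(g'+u')/2$, which is a function of $x'$. With $V=\tilde x-x'+v$,
\[
\cS(\tilde x\,|\,x')\le\cS(V)\le\cS_0+\tfrac12\sum(\E V^2-1).
\]
Inserting both bounds into \eqref{eq:balance} yields
\begin{equation}\label{eq:E}
\sum E\ge2\cS(x)-2\cS(x'),\qquad E=\E V^2-1+2a\mu(\E g\xi-h)+\nu\,\E\varrho^2 .
\end{equation}

\emph{Step 3: evaluation of $E$.} We have $V=g+v+(\tilde\xi-\xi-\xi')$, and $g+v$ is a function of $(x,\xi')$. By \eqref{eq:cov},
\[
\E(\tilde\xi-\xi-\xi')^2=1+2\tau^2,\qquad \E[\tilde\xi-\xi-\xi'\,|\,x,\xi']=-\tau u-(1-a\mu)\xi' .
\]
Expanding the square with $g=u+\delta$ gives
\[
\E V^2-1=(1-2\tau)U+2(1-\tau)X+\Delta+2\tau^2+\E v^2+2(1-\tau)\E uv+2\E\delta v-2(1-a\mu)\E v\xi' .
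\]
Introduce the residual $e=v-au-h\xi'$. Then
\[
\E\delta v=aX+\E\delta e,\qquad 2(1-\tau)\E uv=2b\big[\E v^2+a^2U+h^2-2h\,\E v\xi'-\E e^2\big].
\]
Because $1-a\mu+2bh=b(1+2b)$, the remaining terms in $v$ combine to
\[
(1+2b)\big(\E v^2-2b\,\E v\xi'\big)=(1+2b)\big(\tfrac14\Delta'-U'\big).
\]
Here we used $v=u'+\delta'/2$ and $b\,\E v\xi'=\E vu'$. Likewise $b\,\E g\xi=U+X$. The coefficients of $U$, $X$ and $1$ in $E$ are therefore
\begin{gather*}
1-2\tau+2ba^2+2a\tau=1+2b-4\tau,\qquad 2(1-\tau)+2a+2a\tau=4(1-\tau),\\
2\tau^2+2bh^2-2a\tau^2=4\tau^2 .
\end{gather*}
Put $\mathcal T=\E g^2-2b^2\E g\xi+\tau^2=\Delta-\tau U+(1-\tau)X+\tau^2$. We have shown that
\begin{equation}\label{eq:identity}
4\mathcal T=E+3\Delta-(1+2b)\big(U-U'+\tfrac14\Delta'\big)+2b\,\E e^2-2\,\E\delta e-\nu\,\E\varrho^2 .
\end{equation}

\emph{Step 4: the quadratic terms.} Let $e_1=e-\E[e\,|\,x]$. Since $\delta$ is a function of $x$, completing a square gives
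\[
2b\,\E e^2-2\,\E\delta e\ge2b\,\E e_1^2-\Delta/(2b).
\]
With \eqref{eq:storage} and \eqref{eq:identity},
\begin{equation}\label{eq:almost}
4\mathcal T-\iota\Delta\ge E+W-W'+\big[\chi\Delta'+2b\,\E e_1^2-\nu\,\E\varrho'^2\big],\qquad \chi=3-\iota-\frac1{2b}-\frac{1+2b}4 .
\end{equation}
Now $g'-h\xi'=au+e+\delta'/2$ and $\E[g'\,|\,y']=\E[g'\,|\,x]$. Hence $\varrho'=e_1+\frac12(\delta'-\E[\delta'\,|\,x])$. By Cauchy--Schwarz,
\[
\E\varrho'^2\le\Big(\frac1{2b}+\frac1{4\chi}\Big)\big(2b\,\E e_1^2+\chi\Delta'\big).
\]
If $\iota=0$, then $\chi\ge\frac32$, and \eqref{eq:nu} bounds the bracket in \eqref{eq:almost} below by
\[
\Big(\frac{6b}{3+b}-\frac{6b}5\Big)\E\varrho'^2\ge\frac14\,\E\varrho'^2 .
\]
Both numerical inequalities follow from concavity in $b$ and the values at $b=\frac12$ and $b=\frac54$. If $\iota=1$, then $\chi=\frac12$ and $\nu=0$, so the bracket is at least $\frac23\E\varrho'^2$.

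Finally, the summand on the left of \eqref{eq:step} equals $\mathcal T$ when $\iota=0$. When $\iota=1$ it equals $\E g^2=\mathcal T-\Delta/4+\E(u+\delta/2)^2$. In both cases it is at least $\mathcal T-\iota\Delta/4$. Sum \eqref{eq:almost} over the coordinates and use \eqref{eq:E}.
\end{proof}

\subsection{Proof of the lower bound}

\begin{proof}[Proof of \cref{thm:main}]
We sum \eqref{eq:step} over $t=1,\dots,N$ and estimate the two ends. Write $\Phi=1+(ND)^{-1}\sum_{t=1}^N\E\|g_t\|^2$.

At $t=1$ we have $\cS(x_1)=\cS_0$, $u=b\xi$ and $\varrho=\delta-\E\delta+(b-h)\xi$, with $0\le b-h\le\frac12$. Hence $\E\varrho^2\le\frac43\Delta+1$. By \eqref{eq:nu}, and since $\nu=0$ when $\iota=1$,
\[
W\ge-\tfrac32-(1+2b)b^2\ge-7 .
\]
The map $g_{N+1}$ is at our disposal. Choosing $g_{N+1}=u_{N+1}$ gives $W\le0$ at time $N+1$. Also,
\[
x_{N+1}-y_1=\xi_1+\sum_{t=1}^N(\xi_{t+1}-g_t)
\]
has mean square at most $(N+1)^2D\Phi$. Thus $2\cS(x_{N+1})\le2\cS_0+D\log((N+1)^2\Phi)$. Altogether,
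\begin{equation}\label{eq:summed}
\Phi\ge\frac1D\sum_k\ell_k\Big(\frac1{2N}\sum_{t=1}^N\E g_{t,k}\,\xi_{t,k}\Big)+\frac1{16ND}\sum_{t=2}^N\E\|\varrho_t\|^2-\frac{7+\log((N+1)^2\Phi)}{4N}.
\end{equation}
The same inequality holds for a random $y_1$ independent of the kicks. To see this, condition on $y_1$ and apply Jensen's inequality to the logarithm.

Now consider \eqref{eq:frozen}. The matrix $\eta_0\Sigma^{-1/2}\bar H\Sigma^{1/2}$ has the real eigenvalues $2R_k$. By Schur's theorem, an orthogonal matrix $O$ makes it triangular. In the coordinates $\eta_0^{-1}O^\top\Sigma^{-1/2}x$, the dynamics has the form \eqref{eq:normal}, with drift $O^\top\Sigma^{-1/2}g$ and kicks $-O^\top\Sigma^{-1/2}\zeta$. By \eqref{eq:obs}, the mean of their outer product is this triangular matrix. The argument of $\ell_k$ in \eqref{eq:summed} is therefore $R_k$. Choosing $\ell_k$ with $\ell_k(R_k)=\phi(R_k)$ proves (i).

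In a stationary state, $N\to\infty$ gives
\begin{equation}\label{eq:deficit}
\Phi\ge\langle\phi(R)\rangle+\frac{\E\|\varrho\|^2}{16D}.
\end{equation}
Since $\phi(R)\ge1/(1-R)$ for $R\le3/5$, this implies \eqref{eq:main}. Equality forces $\varrho=0$. Then, for some $y$, the drift at $y+\xi$ equals a constant plus $h\xi$ for almost every $\xi$. So $L$ is quadratic, and $O^\top\Sigma^{-1/2}\bar H\Sigma^{1/2}O$ is diagonal. In particular $\Sigma^{-1/2}\bar H\Sigma^{1/2}$ is symmetric, which means $\bar H\Sigma=\Sigma\bar H$. The converse is the harmonic reference of \cref{sec:setting}.
\end{proof}

\Cref{eq:deficit} is a stability statement. A state can be close to the bound only if the gradient responds almost linearly to the last kick.

\section{The self-adjusting norm}\label{sec:radius}

We now release the radius. Let $L$ be $C^2$ on $\R^d\setminus\{0\}$, $d\ge2$, and invariant under positive rescaling. Write $H=\nabla^2L$, $r=\|w\|$, $P=I-ww^\top/r^2$ and $D=d-1$. With learning rate $\eta$, decay per step $\gamma$ and isotropic angular noise $\sigma>0$, the model of \citep{sadrtdinov,itin} is
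\begin{equation}\label{eq:sphere}
w_{t+1}=(1-\gamma)w_t-\eta\,g(w_t)+\frac{\eta\sigma}{r_t}\,P_t\,\xi_{t+1}.
\end{equation}
The $\xi_t$ are independent standard normal vectors in $\R^d$. The ideal-gas radius is given by $\rid^4=\eta^2\sigma^2D/(2\gamma)$.

\begin{theorem}[Equation of state as an inequality]\label{thm:sphere}
For all $K,\varepsilon>0$ there is $\gamma_0=\gamma_0(K,\varepsilon)>0$ with the following property. Let $0<\gamma\le\gamma_0$, and let $\eta\|H\|\le K$ on the sphere of radius $\rid$. Then $\E\|H\|<\infty$ in every stationary state of \eqref{eq:sphere}, and
\begin{equation}\label{eq:sphere-bound}
\frac{\E r^4}{\rid^4}\ \ge\ 1+\frac1D\sum_{k=1}^d\big[\phi(R_k)-1\big]-\varepsilon ,
\end{equation}
where $R_1,\dots,R_d$ are the eigenvalues of $\eta\,\E H(w)/2$.
\end{theorem}

A zero eigenvalue, such as the radial one at a minimum, does not contribute. When the other $D$ edge ratios lie in $[0,3/5]$, the right-hand side is that of \eqref{eq:eos}, up to $\varepsilon$.

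The uniformity in $L$ is essential. It allows losses that vary on the scale of a single step, for which no harmonic approximation is available. The radius need not be concentrated, and the stationary law need not be unique. The proof (\cref{app:sphere}) applies the window bound \eqref{eq:window} on the tangent plane at a typical state.

\section{Limits of the bound}\label{sec:limits}

Let $R_*$ be the supremum of the numbers $R^\circ<1$ such that \eqref{eq:main} holds, in every dimension, for all stationary states of \eqref{eq:frozen} with $\Rtop\le R^\circ$. \Cref{thm:main} gives $R_*\ge3/5$.

\subsection{Cooling by quantization}

\begin{theorem}[Losses colder than the harmonic law]\label{thm:lattice}
Let $0.666\le R^\circ\le1$ and $\varepsilon>0$. In some dimension there is a $C^\infty$ loss for which \eqref{eq:frozen}, with $\eta_0=1$ and $\Sigma=I$, has a unique stationary state with the following properties. One edge ratio is within $\varepsilon$ of $1/2$. All the others, and the mean $\langle R\rangle$, are within $\varepsilon$ of $R^\circ$. Moreover,
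\begin{equation}\label{eq:cold}
\Phi<9\langle R\rangle-3 .
\end{equation}
\end{theorem}

The line $9R-3$ is the tangent of $1/(1-R)$ at $R=2/3$. For $R^\circ<1$ and small $\varepsilon$, the example therefore violates \eqref{eq:main}. Together with \cref{thm:main} this gives
\begin{equation}\label{eq:threshold}
\frac35\le R_*<\frac23 .
\end{equation}
Throughout the range of \cref{thm:lattice}, the bound $\Phi\ge\phi(\langle R\rangle)$ is optimal within a factor $6/5$. As $\langle R\rangle\to1$, the least attainable heating factor lies between $5$ and $6$.

The mechanism is as follows. Suppose that the state before the kick lies on a lattice from which Gaussian noise can be decoded. The force then knows the kick $\xi$. It can respond with $2R\,\xi$, plus a rounding term that returns the state to a lattice. In high dimension the rounding costs only one unit of noise power. This phase has $\Phi\approx2+4R^2$. At $R=9/8$ this is $113/16$, just below the value $114/16$ of the tangent. Alternating the lattice phase with a harmonic phase moves along a chord below the harmonic curve. One extra coordinate, with edge ratio $1/2$, serves as a clock for the alternation. The proof is in \cref{app:lattice}.

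\subsection{Weak anharmonicity and non-Gaussian noise}

\begin{proposition}[Nearly quadratic losses]\label{prop:weak}
Let $D=1$, $\eta_0=1$ and $g(x)=hx+\epsilon f(x)$, with $0<h<2$ and $f\in C_c^\infty(\R)$. Let the kicks be independent and identically distributed, with mean zero and unit variance. Put $a=1-h$ and $v=1/(1-a^2)$, and let $R=\frac12\E g'$ in the stationary state, which is unique for small $\epsilon$.

(i) If the noise is not Gaussian, there are $f$ and arbitrarily small $\epsilon$ with $\Phi<1/(1-R)$.

(ii) Let the noise be Gaussian. Expand $f=\sum_nf_n\mathsf H_n(x/\sqrt v)$ in orthonormal Hermite polynomials, and assume $f_1=0$. Then
\begin{equation}\label{eq:weak}
\Phi\,(1-R)=1+\epsilon^2\sum_{n\ge2}c_nf_n^2+O(\epsilon^3),\qquad c_n=1-\frac{(n+1)\,a^n}{1+a+\dots+a^n}.
\end{equation}
All $c_n$ are positive for $h<3/2$, whereas $c_2<0$ for $h>3/2$.
\end{proposition}

\begin{proof}
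For small $\epsilon$ the update is a contraction. Stationarity of $x^2$ gives $\E xg=\Phi/2$. Hence $\Phi-1=\E g^2=h\Phi/2+\epsilon\,\E fg$. In particular $\Phi=2hv+O(\epsilon)$, and
\begin{equation}\label{eq:weak-id}
\Phi(1-R)-1=\epsilon\,\E F+\epsilon^2\,\E f^2-\frac\epsilon2(\Phi-2hv)\,\E f',\qquad F=h(xf-vf').
\end{equation}
Let $x^0_t$ be the stationary solution for $\epsilon=0$ with the same kicks. Then
\[
x_t-x^0_t=-\epsilon\sum_{j\ge1}a^{j-1}f(x_{t-j})=-\epsilon\sum_{j\ge1}a^{j-1}f(x^0_{t-j})+O(\epsilon^2),
\]
with a deterministic bound on the error.

(i) The term of order $\epsilon$ in \eqref{eq:weak-id} is $\epsilon\,\E F(x^0)$. If it vanishes for every $f$, the law $\pi$ of $x^0$ solves $v\pi'=-x\pi$ and is Gaussian. The characteristic function of the noise is then the ratio $\hat\pi(-k)/\hat\pi(-ak)$, so the noise is Gaussian too. Otherwise choose $f$ with $\E F(x^0)\neq0$, and take $\epsilon$ of the opposite sign.

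(ii) Now $\E F(x^0)=0$ and $\E f'=O(\epsilon)$. The Hermite recursions give $F'=h\sum_n(n+1)f_n\mathsf H_n$. The correlation of $\mathsf H_n$ at lag $j$ is $a^{nj}$, and different degrees are uncorrelated. Therefore
\[
\E F=-\epsilon\sum_nf_n^2\,\frac{h(n+1)a^n}{1-a^{n+1}}+O(\epsilon^2).
\]
This gives \eqref{eq:weak}, since $c_0=0$. We have $c_2=(1-a)(1+2a)/(1+a+a^2)$, which changes sign at $a=-\frac12$. Positivity of $c_n$ is clear if $a\ge0$ or $n$ is odd. For even $n\ge4$ and $-\frac12<a<0$, the numerator in $c_n$ is at most $5/16$ and the denominator at least $2/3$.
\end{proof}

Even functions in $C_c^\infty$ approximate $\mathsf H_2$ in mean square. A weak cubic term in the loss, cut off far away, therefore cools the mode when $R>3/4$. This happens for a strongly convex loss that is below the stability threshold everywhere. A perturbation of the loss that is even has only odd $n$, and it heats at this order for every $R<1$.

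\section{Discussion}\label{sec:discussion}

The harmonic equation of state is an extremal case as well as an approximation. At frozen radius with Gaussian noise, no loss is colder than a quadratic one with the same mean spectrum, as long as $\Rtop\le3/5$. In this range the absence of an attractive term, noted in \citep{itin} for the harmonic model, holds for every loss. Beyond $2/3$, suitable anharmonicity cools the system and removes the divergence at the threshold. \Cref{tab:status} collects the results.

\begin{table}[h]
\centering\small
\caption{Status of $\Phi\ge\langle(1-R)^{-1}\rangle$ for SGD at frozen radius.}\label{tab:status}
\begin{tabular}{lll}
\toprule
Noise & Edge ratios & Status\\
\midrule
Gaussian & $\Rtop\le3/5$ & holds for every loss (\cref{thm:main})\\
Gaussian & $3/5<\Rtop<0.666$ & not determined here\\
Gaussian & $\Rtop$ near any value in $[0.666,1)$ & fails in high dimension (\cref{thm:lattice})\\
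Gaussian & near any value in $(3/4,1)$ & fails for convex losses, $D=1$ (\cref{prop:weak})\\
non-Gaussian & near any value in $(0,1)$ & fails for convex losses, $D=1$ (\cref{prop:weak})\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Limitations.} The exact value of $R_*$ is not determined. We do not treat gradient memory, adaptive updates or state-dependent angular noise. \Cref{thm:sphere} does not assert that a stationary state exists, and the examples are constructed only at frozen radius. Our bound concerns the gradient power averaged over modes. The network tests of \citep{itin} measure variances of single modes under minibatch noise. Their crossover is of similar size to \eqref{eq:threshold}, but our results do not explain it.

\paragraph{Open questions.} (1)~\emph{What is the value of $R_*$?} Neither the coupling nor the example has been optimized. (2)~\emph{Is the threshold $3/4$ for convex losses?} \Cref{prop:weak} shows that it is no larger. (3)~\emph{Does the bound survive gradient memory?} The harmonic law keeps its form in that case, but the kick no longer enters the full state through a nondegenerate Gaussian.

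\appendix
\section{Proof for the self-adjusting norm}\label{app:sphere}

We prove \cref{thm:sphere}. After rescaling $w$ and $L$, we may assume $\eta=\rid=1$, so that $\sigma^2D=2\gamma$. Scale invariance gives $w\cdot g=0$, $Hw=-g$ and $\|H\|\le K/r^2$. The angular gradient $\Gamma=rg$ therefore satisfies $\|\Gamma\|\le K$ and $\nabla\Gamma=rHP$. Put $\psi=\phi-1$. We take $\gamma\le\frac14$, and $C_K$ denotes constants that depend only on $K$.

\paragraph{Moments of the radius.} Let $m_t=\Gamma(w_t)-\sigma P_t\xi_{t+1}$. Since $m_t\perp w_t$,
\begin{equation}\label{eq:radial}
r_{t+1}^2=(1-\gamma)^2r_t^2+\|m_t\|^2/r_t^2 .
\end{equation}
Squaring gives $r_{t+1}^4\ge(1-\gamma)^4r_t^4+2(1-\gamma)^2\|m_t\|^2$. With $n=\lceil1/\gamma\rceil$, it follows that $r_n^4\ge c\sum_{t<n}\|m_t\|^2$ for an absolute constant $c>0$. Given the past, $\exp(-\lambda\|m_t\|^2)$ has mean at most $(1+2\lambda\sigma^2)^{-D/2}$. Hence
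\[
\E r^{-4}\le\int_0^\infty(1+2c\lambda\sigma^2)^{-nD/2}\,d\lambda=\frac1{c\sigma^2(nD-2)}\le\frac1c .
\]
Thus $\E\|H\|^2\le C_K$, and the right-hand side of \eqref{eq:sphere-bound} is at most $C_K$. We may therefore assume $\E r^4\le C_K$. Multiply \eqref{eq:radial} by $r_t^2$ and use $\E r_t^2r_{t+1}^2\le\E r^4$. This gives $2\gamma\,\E r^4\ge\E\|m\|^2$, that is,
\begin{equation}\label{eq:r4}
\E r^4\ge1+\frac{\E\|\Gamma\|^2}{2\gamma}.
\end{equation}
In particular $\E\|g\|\le C_K\sqrt\gamma$. For $0<\alpha<1$, the set
\[
\mathcal G=\{w:\ \alpha\le r\le1/\alpha,\ \|g(w)\|\le\sqrt\gamma/\alpha\}
\]
then has probability at least $1-C_K\alpha$.

\paragraph{The frozen chain.} Fix $N$ and $w_0\in\mathcal G$, and write $\E_0$ for expectation given $w_0$. Below, $C$ depends only on $(K,N,\alpha)$, and $\gamma$ is small in terms of these. Define
\[
z_0=w_0,\qquad z_{t+1}=z_t-P_0\,g(z_t)+\frac\sigma{r_0}P_0\,\xi_{t+1},\qquad \hat\Gamma_t=r_0P_0\,g(z_t).
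\]
This is \eqref{eq:frozen} on the tangent plane at $w_0$. There $\|z_t\|\ge r_0$, so $\|\hat\Gamma_t\|\le K$. Apply \eqref{eq:window}, with $\log\Phi\le\Phi$ and $\varepsilon_N=(7+2\log(N+1))/(4N)$:
\begin{equation}\label{eq:frozen-bound}
\Big(1+\frac1{4N}\Big)\Big(1+\frac1{2\gamma N}\sum_{t=1}^N\E_0\|\hat\Gamma_t\|^2\Big)\ge1+\frac{\Tr\psi(A)}D-\varepsilon_N .
\end{equation}
Here $A=(2N)^{-1}\sum_{t=1}^NP_0\,\E_0H(z_t)\,P_0$. Let $\bar A=\frac12\E H$ and $\Lambda=\psi'(\bar A)$, with the right derivative. Then $\|\Lambda\|\le25/4$, and convexity of $\psi$ gives
\begin{equation}\label{eq:klein}
\Tr\psi(A)\ge\Tr\psi(\bar A)+\Tr\Lambda(A-\bar A).
\end{equation}

\paragraph{Comparison of the chains.} Let $\Omega$ be the event that $\|\xi_t\|\le\gamma^{-1/8}\sqrt D$ for all $t\le N$. The sixteenth moment of $\|\xi\|/\sqrt D$ is bounded uniformly in $D$, so the complement of $\Omega$ has probability at most $C\gamma^2$. On $\Omega$ we have $\sigma\|\xi_t\|\le\sqrt2\,\gamma^{3/8}$.

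The map $g$ is $C$-Lipschitz within distance $\alpha/2$ of $w_0$. By induction on $t\le N$, on $\Omega$ both chains stay within $C\gamma^{3/8}$ of $w_0$, and $\|g\|\le C\gamma^{3/8}$ along them. The two updates differ by $g(w_t)-g(z_t)$ and by three further terms:
\[
\gamma w_t,\qquad (I-P_0)\,g(z_t),\qquad \sigma\Big(\frac{P_t}{r_t}-\frac{P_0}{r_0}\Big)\xi_{t+1}.
\]
Each is at most $C\gamma^{3/4}$ in norm. For the second, use $w_0\cdot g(z_t)=(w_0-z_t)\cdot g(z_t)$. Hence $\|w_t-z_t\|$ and $\|\Gamma(w_t)-\hat\Gamma_t\|$ are at most $C\gamma^{3/4}$ on $\Omega$. Both gradients are always bounded by $K$, so
\begin{equation}\label{eq:close}
\E_0\|\Gamma(w_t)-\hat\Gamma_t\|^2\le C\gamma^{3/2}.
\end{equation}

The Hessians need not be close pointwise, so we compare their means. Gaussian integration by parts in $\xi_t$ gives
\begin{align*}
\E_0\big[\xi_t\cdot\Lambda\Gamma(w_t)\big]&=\sigma\,\E_0\Tr\Big[\frac{r_t}{r_{t-1}}\,\Lambda H(w_t)P_tP_{t-1}\Big],\\
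\E_0\big[\xi_t\cdot\Lambda\hat\Gamma_t\big]&=\sigma\,\E_0\Tr\big[\Lambda P_0H(z_t)P_0\big].
\end{align*}
By \eqref{eq:close}, the left-hand sides differ by at most $C\sqrt D\,\gamma^{3/4}\le C\sigma D\gamma^{1/4}$. The matrix $(r_t/r_{t-1})H(w_t)P_tP_{t-1}-H(w_t)$ has norm at most $C\gamma^{3/8}$ on $\Omega$, because $HP-H=gw^\top/r^2$. Its norm is always at most $C$, because $r_t\ge(1-\gamma)^N\alpha$. Therefore
\begin{equation}\label{eq:hess-close}
\frac1D\Big|\Tr\Lambda\Big(A-\frac1{2N}\sum_{t=1}^N\E_0H(w_t)\Big)\Big|\le C\gamma^{1/4}.
\end{equation}

\paragraph{Averaging.} Define
\[
\Xi=1+\frac1D\Tr\psi(\bar A)+\frac1D\Tr\Lambda\Big(\frac1{2N}\sum_{t=1}^NH(w_t)-\bar A\Big).
\]
By \eqref{eq:close}, $\E_0\|\hat\Gamma_t\|^2\le(1+1/N)\,\E_0\|\Gamma(w_t)\|^2+C\gamma^{3/2}$. Combining this with \eqref{eq:frozen-bound}, \eqref{eq:klein} and \eqref{eq:hess-close} gives, for $w_0\in\mathcal G$,
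\[
\Big(1+\frac1N\Big)^2\Big(1+\frac1{2\gamma N}\sum_{t=1}^N\E_0\|\Gamma(w_t)\|^2\Big)\ge\E_0\Xi-\varepsilon_N-C\gamma^{1/4}.
\]
Stationarity gives $\E\Xi=1+D^{-1}\Tr\psi(\bar A)$ and $\E\Xi^2\le C_K$. Integrate over $\mathcal G$, and use \eqref{eq:r4} on the left and Cauchy--Schwarz on the right:
\[
\Big(1+\frac1N\Big)^2\E r^4\ge1+\frac{\Tr\psi(\bar A)}D-C_K\sqrt\alpha-\varepsilon_N-C\gamma^{1/4}.
\]
Choose $N$ large, then $\alpha$ small, then $\gamma$ small. This proves \eqref{eq:sphere-bound}. \qed

\section{The lattice construction}\label{app:lattice}

We prove \cref{thm:lattice}, in the notation \eqref{eq:normal}. We may assume $\varepsilon\le10^{-6}$. We first construct a finite schedule of losses on $\R^D$. We then encode it in a single loss on $\R^{D+1}$. ``Polynomial'' refers to the dependence on $D$.

\paragraph{Lattices.} There are lattices that are simultaneously good for covering and for decoding Gaussian noise \citep{erez}. We use this theorem in the following form. For every $\kappa>1$ there is $c>0$ such that, for all large $D$, some lattice in $\R^D$ has a Voronoi cell that lies in the ball of radius $\sqrt{\kappa D}$ and has standard Gaussian measure at least $1-\exp(-cD)$.

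After a small dilation we obtain a lattice $\mathbb L$, with Voronoi cell $\cV$, such that
\[
\max_{z\in\cV}\|z\|^2\le1.01\,D,\qquad \Pr\big(\xi\notin(1-c)\cV\big)\le\exp(-cD),
\]
for some fixed $c>0$. For large $D$ the cell contains the unit ball. Otherwise its complement would contain a half-space within distance $1$ of the origin, contradicting the second bound. The gauge function of $\cV$ is therefore $1$-Lipschitz. So there is a $(1/c)$-Lipschitz cutoff $\chi:\cV\to[0,1]$ that equals $1$ on $(1-c)\cV$ and vanishes on the boundary.

Write $[x]\in\cV$ for the residue of $x$ modulo $\mathbb L$. For shifts $o,o'$, define
\begin{equation}\label{eq:latticeloss}
L_{o,o'}(x)=\chi(z)\Big\{\tfrac98\|z\|^2-\tfrac25\big\|[x-\tfrac94z-o']\big\|^2\Big\},\qquad z=[x-o].
\end{equation}
This function and its Lipschitz constant are $O(D)$. Inside a cell, $x-\frac94z$ is a constant minus $\frac54x$. The gradient of $\frac12\|[\,\cdot\,]\|^2$ is $[\,\cdot\,]$ almost everywhere. Hence, almost everywhere on $\{z\in(1-c)\cV\}$,
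\begin{equation}\label{eq:latticeforce}
g=\tfrac94z+[x-\tfrac94z-o'],\qquad x-g\in o'+\mathbb L .
\end{equation}

\paragraph{One block.} Put $R_{\mathrm h}=0.665$. Starting from $y_1=0$, apply the following losses in order.
\begin{enumerate}
\item $L_{o_t,o_{t+1}}$ for $t=1,\dots,n$. Here $o_1=0$, and the other shifts are independent and uniform on $\cV$.
\item $\|x\|^2/(2j)$ for $j=m,m-1,\dots,1$, where $m=\lceil\sqrt n\,\rceil$.
\item $R_{\mathrm h}\|x\|^2$ for $n'$ steps.
\item $\|x\|^2/2$ for one step.
\end{enumerate}
Phases 2 and 4 end at $y=0$ exactly.

Suppose that all kicks of phase 1 lie in $(1-c)\cV$. By induction and \eqref{eq:latticeforce}, $y_t\in o_t+\mathbb L$ and $z=\xi_t$. Phase 1 then coincides with the ideal process
\[
g_t=\tfrac94\xi_t+q_t,\qquad q_t=[y_t-\tfrac54\xi_t-o_{t+1}],\qquad y_{t+1}=y_t-\tfrac54\xi_t-q_t .
\]
As usual in dithered quantization \citep{zamir}, $q_t$ is uniform on $\cV$ and independent of $\xi_t$ and the past. In particular it is centred. The ideal process therefore has
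\[
\E g_t\xi_t^\top=\tfrac94I,\qquad 1+\E\|g_t\|^2/D\le7.0725,\qquad \E\|y_{n+1}\|^2\le3nD .
\]
In phase 2, the gradient at index $j$ is $y_{n+1}/m+\sum_{i=j}^m\xi^{(i)}/i$, where $\xi^{(i)}$ is the kick that precedes index $i$. The total gradient power of this phase is at most $(3n/m+2m)D=O(\sqrt n)\,D$. In phase 3 the variance stays below its stationary value, so $1+\E\|g\|^2/D\le1/(1-R_{\mathrm h})$. Phase 4 costs $O(D)$. In phases 2--4, $\E g\xi^\top$ is the constant Hessian of the loss.

Let $n,n'\to\infty$ with $n/(n+n')\to(R^\circ-R_{\mathrm h})/(\frac98-R_{\mathrm h})$. Uniformly in $D$, the block average of $\frac12\E g\xi^\top$ tends to $R^\circ I$. The block average of $1+\E\|g\|^2/D$ has upper limit at most
\begin{equation}\label{eq:chord}
\frac1{0.335}+\frac{R^\circ-0.665}{0.46}\Big(7.0725-\frac1{0.335}\Big)\ <\ 9R^\circ-3-3\cdot10^{-5}.
\end{equation}
Indeed, the left-hand side is below $2.993961$ at $R^\circ=0.666$, and its slope is below $9$. Fix $n,n'$ so that both errors are less than $\varepsilon/2$.

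From now on $D\to\infty$. The true and ideal blocks differ with probability at most $n\exp(-cD)$, and all their moments are polynomial. Their averages therefore differ by $o(1)$. For matrices, this is meant in operator norm.

\paragraph{A deterministic smooth schedule.} Conditionally on the shifts, the two block averages are polynomially bounded. Concatenate a sufficiently large polynomial number of blocks with independent shifts. By Chebyshev's inequality, some fixed choice of all shifts reproduces both expectations up to $o(1)$.

Next, convolve each lattice loss with a narrow smooth probability kernel. The $O(D)$ bounds persist. As the width tends to zero, the gradients converge almost everywhere. So does the joint density of the finite trajectory, which therefore converges in total variation. The moment bounds are uniform, so both averages converge.

We obtain smooth losses $L_1,\dots,L_T$, with $T$ polynomial and $L_T=\|x\|^2/2$, whose averages are those of the ideal block up to $o(1)$. They satisfy
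\begin{equation}\label{eq:growth}
|L_t(x)|\le CD+\|x\|^2,\qquad \|x-\nabla L_t(x)\|\le\|x\|+CD .
\end{equation}

\paragraph{The clock.} Let $l=D^{1/4}$. Order the points $l,2l,\dots,Tl$ as $p_1,\dots,p_T$, going up through the odd multiples and down through the even ones. With $p_{T+1}=p_1$, we have $|p_{t+1}-p_t|\le2l$. Let $\chi_0:\R\to[0,1]$ be smooth, with derivative bounded independently of $D$. Let it equal $1$ for $|\vartheta|\le l/4$ and $0$ for $|\vartheta|\ge l/4+\frac12$. Define
\[
\mathcal L=\mathcal L_T+\sum_{t<T}\chi_0(\vartheta-p_t)\,(\mathcal L_t-\mathcal L_T),\qquad \mathcal L_t(x,\vartheta)=L_t(x)+\tfrac12(\vartheta-p_{t+1})^2 .
\]
For $|\vartheta-p_t|<l/4$, a gradient step applies $L_t$ to $x$ and sends $\vartheta$ to $p_{t+1}$. Outside the supports of the cutoffs, it sends the whole state to $(0,p_1)$. The remaining values of $\vartheta$ form well-separated intervals of length $\frac12$.

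From any state, the next kick avoids these intervals with probability at least $\frac12$. If the following $T$ clock kicks are smaller than $l/4$, the state before the kick then reaches $(0,p_1)$. This point is thus an atom. Its hitting time exceeds $j(T+1)$ with probability at most $(3/4)^j$, from any initial state. The stationary law therefore exists and is unique. Each stationary mean equals the expected sum over a return cycle, divided by the expected cycle length \citep{meyn}.

The vector $\nabla_x\mathcal L$ is a convex combination of the $\nabla L_t$. By \eqref{eq:growth}, $\|x\|$ increases in one step by at most $CD+\|\xi\|$. After a gradient step, $|\vartheta|$ is at most a polynomial times $1+\|x\|^2$. Together with the geometric tail, this shows that the cycle length and the cycle sums of $\|\nabla\mathcal L\|^2$ and $\nabla\mathcal L\,\xi^\top$ have polynomial second moments.

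Except with probability $2T\exp(-l^2/32)$, a cycle has length $T$ and follows the schedule. This probability decays faster than any power of $D$. By Cauchy--Schwarz, the stationary means equal the schedule averages up to $o(1)$. In the schedule, the clock gradient is $p_t-p_{t+1}$ plus the clock kick. Its power is at most $4l^2+1=o(D)$, its curvature is $1$, and its mean cross-curvature with $x$ is zero.

For large $D$, the matrix $\bar H/2$ is therefore within $\varepsilon/2+o(1)$ of $\operatorname{diag}(R^\circ I_D,\frac12)$. This gives the stated edge ratios. By \eqref{eq:chord},
\[
\Phi\le9R^\circ-3-3\cdot10^{-5}+\varepsilon<9\langle R\rangle-3 . \tag*{\qed}
\]

\end{document}
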